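# Nested combination functions in relational Bayesian networks: PSPACE-hardness beyond means and parities

Claude

*Autonomous unpublished manuscript*

## Abstract

Inference in relational Bayesian networks with bounded arity and a listed domain is PSPACE-complete when maximization may be nested without bound. We determine how far this lower bound extends. Call a combination function *tame* if, on multisets of each size, it is piecewise rational with finitely many semialgebraic pieces, and its values at the arguments 0 and 1 are limits of interior values. We prove that every set of tame functions makes exact inference PSPACE-hard, with two exceptions: all its members are affine, like the mean, or all compute a parity on multisets with at least two elements. Hardness holds already for unary relations and a domain with two elements. For finite sets of the exceptional kinds, with polynomial-time computable parameters, inference lies in the counting hierarchy however deep the nesting. Finally, we construct a function that is not tame, but is convex, continuously differentiable and not affine, for which inference needs only logarithmically many levels of counting and polynomial advice.

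*Keywords:* Relational Bayesian networks; Combination functions; Polynomial space; Counting hierarchy

## 1. Introduction

Relational Bayesian networks (RBNs) aggregate information through combination functions, which can be nested inside one another [6]. Mauá and Cozman [10] showed that nesting is expensive. With bounded arity and a listed domain, nested maximization makes inference PSPACE-complete (their Theorem 12), and the mean together with a threshold makes it PSPACE-hard (their Section 4.3). They also built a polynomial-time combination function for which inference is EXP-hard. They asked for criteria that give informative results about arbitrary combination functions, and they left the mean alone untreated. Their subsequent study [4] classifies networks specified by logical languages.

The two PSPACE lower bounds use functions that return exact truth values, and so can act as quantifiers. Many aggregators do not. A modeler who replaces the maximum by a smooth function, or who adds a small variance term to the mean, might hope to avoid the cost of nesting.

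We show that, for exact inference, this hope fails in almost every case. Among tame functions, a class that contains all the functions listed in [10, Section 2.3], only two kinds escape PSPACE-hardness: those that are linear over the rationals and those that are linear over the field with two elements. Changing the mean at the single multiset $\{1/3,2/3\}$ already makes inference PSPACE-hard. We also give evidence that some hypothesis like tameness is needed. Table 1 collects the results.

**Table 1.** Exact inference with bounded arity, listed domain and unbounded nesting. Counting depth is defined in Section 3.

| Combination functions | Complexity | Source |
|---|---|---|
| max | PSPACE-complete | [10] |
| tame, neither all affine nor all parity functions | PSPACE-hard | Theorem 7 |
| finitely many, all affine, polynomial-time parameters | in CH | Theorem 6 |
| finitely many, all tame parity functions, polynomial-time parameters | in CH | Theorem 6 |
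| one particular convex, $C^1$, non-affine function | counting depth $O(\log n)$ with advice | Theorem 12 |

Several ingredients come from earlier work. Replacing two copies of a subformula by one copy under a bound variable goes back to Stockmeyer and Meyer [15], and Poizat [14] relates arithmetic circuits with summation gates to polynomial space. Extracting a square from the Taylor expansion of a nonlinear function is used by Kidger and Lyons [7] for neural networks, and by Miltzow and Schmiermann [12] for continuous constraints. Our upper bounds use the expansion of formulas into parse trees [9], the closure of $\oplus\mathsf P$ under oracle calls to itself [13], and the parallel evaluation of recurrences by Newton's method [8]. The difficulty specific to RBNs is that a formula can contract a value but cannot stretch it, and that not even addition can be assumed available without duplicating a subformula.

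Sections 2 and 3 fix definitions and recall facts about counting. Section 4 classifies the tame functions, Section 5 constructs the function that is not tame, and Section 6 concludes.

## 2. Relational Bayesian networks

### 2.1. Definition and semantics

We follow [10]. A *probability formula* is a rational in $[0,1]$, an atom, a convex combination $F_1F_2+(1-F_1)F_3$, or a combination expression
$$\mathsf{comb}\{F_1,\dots,F_k\mid \mathbf Y;\alpha\}.$$
Here $\alpha$ is a Boolean combination of equalities between logical variables, and $\mathsf{comb}$ maps finite multisets of rationals in $[0,1]$ to rationals in $[0,1]$. The expression applies $\mathsf{comb}$ to the values of $F_1,\dots,F_k$ at all assignments to $\mathbf Y$ that satisfy $\alpha$. A formula is encoded by its parse tree, in which a convex combination has three children.

An RBN attaches a formula $F_r$ to each relation $r$ of an acyclic directed graph, and $F_r$ mentions only parents of $r$. Given a domain, the probability of an interpretation $\mu$ is the product, over ground atoms $r(a)$, of $F_r^\mu(a)$ if $r(a)$ holds in $\mu$ and of $1-F_r^\mu(a)$ otherwise.

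For a fixed set $\mathcal C$ of combination functions, $\mathrm{INF}(\mathcal C)$ is the following problem.

**Input:** An RBN using only functions from $\mathcal C$, a domain, a ground atom $r(a)$, evidence $\mathcal E$ of positive probability, and a rational $\gamma$.
**Decision:** Is $\mathbb P(r(a)=1\mid\mathcal E)\ge\gamma$?

Throughout, we adopt:

**Assumption 1.** Arities are bounded by a constant, which is at least one, and the domain is given as a list. Nesting is not bounded.

### 2.2. Classes of combination functions

The $m$th *component* of $\mathsf{comb}$ is the symmetric function $f_m(q_1,\dots,q_m)=\mathsf{comb}\{q_1,\dots,q_m\}$.

**Definition 2.** A combination function is *tame* if every component $f_m$, $m\ge1$, satisfies two conditions.

1. The cube $[0,1]^m$ splits into finitely many semialgebraic sets defined over $\mathbb Q$. On each of them, $f_m$ agrees at rational points with a quotient of rational polynomials whose denominator has no zero in the set.
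2. We have $f_m(q)=\lim_{\varepsilon\downarrow0}f_m(q^\varepsilon)$, where $q^\varepsilon$ replaces each coordinate 0 by $\varepsilon$ and each coordinate 1 by $1-\varepsilon$.

Discontinuities are allowed, and no uniformity in $m$ is required. Maximum, minimum, mean, noisy-or, threshold, median and variance are all tame.

**Definition 3.** A combination function is *affine* if $f_m(q)=a_m+b_m\sum_iq_i$ for every $m\ge1$. It is a *parity function* if, for every $m\ge2$, there are a test $\psi_m:[0,1]\cap\mathbb Q\to\{0,1\}$ and numbers $c_m(0),c_m(1)$ such that
$$f_m(q)=c_m\big(\psi_m(q_1)\oplus\dots\oplus\psi_m(q_m)\big).$$

For a tame function, it suffices to check these identities in the open cube. Indeed, the second condition of Definition 2 extends them to the boundary. In the parity case with $f_m$ not constant, $\psi_m$ can be read off a restriction of $f_m$ to a line, so it has finitely many pieces and has limits at 0 and 1.

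## 3. The complexity of counting

Hardness refers to polynomial-time many-one reductions. Say that a problem has *counting depth* $d(n)$ if it is decided by threshold circuits of size $2^{\mathrm{poly}(n)}$ and depth $d(n)$ whose wiring can be recognized in time $\mathrm{poly}(n)$. Constant counting depth gives the counting hierarchy CH, and polynomial counting depth gives PSPACE; see [2]. We use three facts.

- **(C1)** A polynomial-time computation that queries previously computed values adds constant depth, since one can take a disjunction over its transcripts.
- **(C2)** Iterated addition and multiplication of integers, and division, are in uniform $\mathsf{TC}^0$ [5]. Hence sums, products, comparisons and rounding of exponentially many fractions with exponentially many bits add constant depth.
- **(C3)** The sign and any specified bit of an integer given by a straight-line program can be computed in CH [1]. Hence an algorithm making polynomially many exact arithmetic operations and comparisons on rationals has constant counting depth.

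We do not optimize levels within CH. Sharper tools for exponential sums of fractions appear in [11, Appendix K].

## 4. Inferential complexity with unbounded nesting

### 4.1. RBNs with affine or parity functions

A *site* consists of an interpretation, an occurrence of a combination expression, and an assignment to its free variables. An input of length $n$ has $2^{\mathrm{poly}(n)}$ sites. By (C2), the size of the multiset at each site is computable in constant depth. Also by (C2), once all values $F_r^\mu(a)$ are known, inference takes constant additional depth.

**Lemma 4.** *Suppose that at every site the combination function is replaced by a map $a+b\sum_iq_i$. The rationals $a,b$ may depend on the site, have polynomially many bits, and are already computed. Then all values of all subformulas can be computed exactly in constant additional depth.*

**Proof.** Multiply the formula out. At a convex combination, a term selects one of $F_1F_2$, $F_3$ and $-F_1F_3$. At a combination expression, it selects either $a$, or $b$ times one subformula at one admitted assignment. A term visits each node of the parse tree at most once. It is therefore described by polynomially many bits and is a product of polynomially many known factors. Apply (C1) and (C2). □

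An upper bound requires some control over the dependence on $m$.

**Assumption 5.** The parameters in Definition 3 are computable in polynomial time from $m$ written in binary. A test $\psi_m$ is presented as a Boolean combination of polynomial inequalities.

**Theorem 6.** *Let $\mathcal C$ be a finite set of tame functions that are all affine or all parity functions. Under Assumption 5, $\mathrm{INF}(\mathcal C)$ is in CH.*

**Proof.** The affine case follows from Lemma 4.

In the parity case, call a site *large* if its multiset has size $m\ge2$. Its value is determined by $m$ and by one parity bit $b(e)$, where $e$ denotes the site.

Given a formula, an interpretation and an assignment, descend through convex combinations and through sites with $m=1$, stopping at large sites. The large sites reached form the *frontier*, and they occupy disjoint subtrees. A site with $m=1$ admits a unique assignment, which can be found by counting. Let $F[\beta]$ be the value of $F$ when the frontier bits are set to a vector $\beta$. As the first components are piecewise rational, $F[\beta]$ is obtained by polynomially many arithmetic operations and comparisons. Thus (C3) applies to $F[\beta]$ and to $\psi_m(F[\beta])$.

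For a large site $e$ with subformulas $F_i$, we have, over $\mathbb F_2$,
$$b(e)=\sum_{i,\mathbf y}\ \sum_\beta\ \psi_m(F_i[\beta])\prod_{e'}\big(1+\beta_{e'}+b(e')\big).$$
Here $\mathbf y$ ranges over the admitted assignments, and $e'$ over the frontier of $F_i$ at $\mathbf y$. Substitute this identity into itself and multiply out. Again each term visits each node of the parse tree at most once, so it has a description of polynomial length. Its value is computable in constant depth by (C1) and (C3). Summing modulo 2 gives all the bits $b(e)$, and (C3) then gives all the values $F_r^\mu(a)$. □

### 4.2. Circuits of combination functions

The rest of Section 4 proves that there are no other exceptions.

**Theorem 7.** *Let $\mathcal C$ be a set of tame combination functions. Suppose that some member is not affine and that some member is not a parity function. Then $\mathrm{INF}(\mathcal C)$ is PSPACE-hard. This holds with three unary relations, a domain of size two, two atoms of evidence, and $\gamma=1/2$.*

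An affine map with rational coefficients is *admissible* if it sends $[0,1]$ into itself. For rationals $p,v_0\in[0,1]$, the map
$$v\mapsto p+\lambda(v-v_0)\quad\text{is admissible whenever}\quad|\lambda|\le\min(p,1-p).\tag{1}$$

A *gate* computes $\ell_0\big(f(\ell_1(v_1),\dots,\ell_m(v_m))\big)$, where $f$ is a component of a member of $\mathcal C$ and the $\ell_j$ are admissible, possibly constant. A *circuit* consists of layers of gates. Each layer uses a single component and reads only from the preceding layer. A family of circuits has *bounded size* if it uses boundedly many gates and components; the coefficients may vary.

The *signal* of a value $v$ is $v-1/2$. We represent true and false by signals $+\delta$ and $-\delta$. Multiplying a signal by a rational in $[-1,1]$ is admissible.

We reduce from the following PSPACE-complete problem [15].

**Input:** A Boolean formula $\Phi(X_1,\dots,X_n)$, with $n$ even.
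**Decision:** Is $\exists X_1\forall X_2\cdots\exists X_{n-1}\forall X_n\,\Phi$ true?

Label the leaves of the complete binary tree of height $n$ by the values of $\Phi$, and label each inner node by the NAND of its children. The root then carries the answer.

A *stage* is a circuit with inputs $x,y,r$ and outputs $z,r'$. Given a rational $\delta\in(0,1/2]$ and stages $C_1,\dots,C_n$, attach two values $z,r$ to every node of the tree. At a leaf, $z$ has signal $\pm\delta$ according to $\Phi$, and $r$ has signal $\delta$. At height $i$, apply $C_i$ to the $z$-values of the two children and the $r$-value of the first child. The wire $r$ will serve as a reference level.

**Lemma 8.** *Given $\Phi$, $\delta$ and stages of bounded size, one can construct in polynomial time an RBN, query and evidence of the form stated in Theorem 7, whose conditional probability equals the value $z$ at the root.*

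**Proof.** Take the domain $\{0,1\}$ and unary relations $\mathsf{bit}$, $\mathsf{nbit}$ and $\mathsf{out}$. Set $F_{\mathsf{bit}}(X)=1/2$ and $F_{\mathsf{nbit}}(X)=1-\mathsf{bit}(X)$. The evidence is $\mathsf{bit}(1)=\mathsf{nbit}(0)=1$, and the query is $\mathsf{out}(1)$.

Given the evidence, $\mathsf{bit}(X)$ has value $X$. Convex combinations can therefore express $\Phi$, and any table of rationals in $[0,1]$ indexed by boundedly many variables. Let $O$ be the argument of $\mathsf{out}$. In an equality constraint, $Y=O$ then tests whether $Y=1$.

Name the wires of each layer by bounded tuples of bits. For each layer of each stage, we construct a formula $G(\mathbf W)$ whose value is that of wire $\mathbf W$. Its other free variables are $O$ and the variables $X_i$ that address the tree node. At the leaves, $G$ is built from $\Phi$ and a table, and is multiplied by $\mathsf{bit}(O)$ so that $O$ occurs in it.

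If $G$ describes one layer, the next layer is described by
$$\mathsf{comb}\big\{G(\mathbf W')A(\mathbf W,\mathbf J)+(1-G(\mathbf W'))B(\mathbf W,\mathbf J)\ \big|\ \mathbf J,\mathbf W';\alpha\big\},$$
followed by one convex combination that applies $\ell_0$. The constraint $\alpha$ says that $\mathbf J$ encodes a position $j\in\{1,\dots,m\}$ and that $\mathbf W'$ names the wire read by gate $\mathbf W$ at that position. The tables $A$ and $B$ hold $\ell_j(1)$ and $\ell_j(0)$. In the first layer of a stage, the variable $X_i$ that selects a child is treated as part of $\mathbf W'$.

The multiset consists exactly of the $m$ arguments of the gate. Since $G$ occurs once in the new parse tree, the size grows additively. At the root, name the wire $z$ by the all-ones tuple and substitute $O$ for the variables in $\mathbf W$. The result is $F_{\mathsf{out}}(O)$. □

A *$\delta$-switch* is a circuit with two inputs that, on the four pairs of signals $(\pm\delta,\pm\delta)$, takes one value three times and another value once. Its *gap* is the distance between these values.

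**Lemma 9.** *The conclusion of Theorem 7 holds under either of the following conditions.*

*(a) For some rational $\delta\in(0,1/2]$ there is a $\delta$-switch with gap at least $4\delta$.*

*(b) For all sufficiently small $\delta=2^{-i}$, a $\delta$-switch of bounded size and gap $\Omega(\delta)$ can be constructed in time polynomial in $i$.*

**Proof.** By negating input signals, we can move the exceptional pair of a switch to $(+\delta,+\delta)$. If the gap is at least $4\delta'$, then (1), with $p=1/2$, sends the exceptional output to signal $-\delta'$ and the other output to $+\delta'$. This gives an exact NAND from level $\delta$ to level $\delta'$.

In case (a), use the same stage at every height. In case (b), divide $\delta$ by a fixed power of two at every height, so that all the stages are constructed in polynomial time. The wire $r$ is not used. Apply Lemma 8. □

### 4.3. RBNs with other tame functions

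A *slice* is a function $h(x,y)=f_m(x,y,c_3,\dots,c_m)$ on $(0,1)^2$, where $m\ge2$ and the $c_j\in(0,1)$ are rational. Every slice is symmetric. An axis-parallel rectangle in $(0,1)^2$ with rational corners is *odd* if $h$ takes some value an odd number of times at its corners.

The multiplicities of the values at an odd rectangle are $(3,1)$, $(2,1,1)$ or $(1,1,1,1)$. In each case, the largest or the smallest value occurs exactly once.

**Lemma 10.** *A tame function that is not a parity function has a slice with an odd rectangle. If an odd rectangle is divided into $M\times M$ equal parts, then one of the parts is odd.*

**Proof.** Consider the vector space over $\mathbb F_2$ with one basis vector for each rational, and let $e(q)$ be the basis vector of $f_m(q)$. A rectangle is odd exactly when the sum of $e$ over its corners is nonzero. This sum is additive under subdivision, which proves the second claim.

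Suppose that no slice of $f_m$ has an odd rectangle. By symmetry, the mixed difference of $e$ in any two coordinates vanishes in the open cube. So, with $c=1/2$,
$$e(q)=e(c,\dots,c)+\sum_iE(q_i),\qquad E(x)=e(x,c,\dots,c)+e(c,\dots,c).$$
If $E(x)$ and $E(y)$ were distinct and nonzero, then $e(x,y,c,\dots,c)$ would be a sum of three distinct basis vectors, which is impossible. Hence $E$ takes at most one nonzero value. Taking $\psi_m$ to be the indicator of $E\ne0$ gives the form in Definition 3. □

**Proof of Theorem 7.** Fix a slice $h$ with an odd rectangle; in particular, $h$ is not constant. Cylindrical decomposition [3] divides $(0,1)^2$, apart from finitely many vertical lines, into open vertical strips. It divides each strip by finitely many graphs of continuous functions into open *bands*, on each of which $h$ is a rational function. Call a band *mixed* if its function depends on both variables.

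Suppose first that there is a mixed band. Choose a rational point in it at which both partial derivatives are nonzero. Contract the two inputs around this point so that they remain in the band, using slopes inversely proportional to the partial derivatives. By (1), we obtain a gate, the *adder*, that acts on signals as a smooth function
$$A(s,s')=a(s+s')+O(s^2+s'^2),\qquad a>0.$$
Two layers of adders compute any fixed finite list of rational linear forms in at most four signals, up to a common positive factor and a quadratic error. If the function of the band is affine, there is no error.

The restriction of a component to a rational segment in the open cube has finitely many pieces, each a rational function. The first two cases depend on these pieces.

**Case 1: there is a mixed band, and some such restriction is a non-affine rational function on an open interval.**

At a rational point where its second derivative is nonzero, the restriction gives a gate acting on signals as
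$$N(s)=bs+cs^2+O(|s|^3),\qquad c\ne0.$$
Consider $S(s)=A(\lambda N(s),\lambda N(-s))$. Its constant and linear terms vanish, and the coefficient of $s^2$ is $2ac\lambda+O(\lambda^2)$. Fix a small rational $\lambda$ with the sign of $c$. Then $S(s)=\sigma s^2+O(|s|^3)$ with $\sigma>0$.

Use the following stage at every height. On input signals $x,y,r$, it computes
$$u\approx a'(x+y+r),\qquad v\approx a'r,$$
then $S(u)$ and $S(v)$, and finally
$$z\approx a''\big(5S(v)-S(u)\big),\qquad r'\approx4a''S(v).$$
Here $\approx$ indicates a linear form computed by adders, and $a',a''>0$ are constants.

Suppose that $x/g$ and $y/g$ are within $\eta\le1$ of $\pm1$, and that $r/g$ is within $\eta$ of 1, where $g>0$ is small. Then
$$u=a'g\,\big(k+O(\eta+g)\big),$$
where $k=3$ if both inputs are true and $k=\pm1$ otherwise. So $5-k^2$ is $-4$ in the first case and $4$ in the second.

Put $K=4a''\sigma a'^2$ and $g'=Kg^2$. It follows that $z/g'$ is within $C(\eta+g)$ of the sign representing the NAND of the inputs, and that $r'/g'$ is within $C(\eta+g)$ of 1. Here $C\ge1$ is a constant.

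Start at the leaves with $\delta=g_0=2^{-Bn}$ and $\eta_0=0$, for a large constant $B$. The levels $g_i$ decrease, so induction gives
$$\eta_i\le(2C)^ig_0<1/2\qquad\text{for }i\le n.$$
The sign of the root signal is therefore the answer, and Lemma 8 applies. The levels $g_i$ become doubly exponentially small, but only $g_0$ has to be written down.

**Case 2: there is a mixed band, and all such restrictions are piecewise affine.**

The function of the mixed band then has vanishing second derivatives, so adders are exact.

Some component $f$ is not of the affine form in the open cube. A function on the rational points of the open cube that satisfies the midpoint identity is affine, and a symmetric affine function has the form in Definition 3. Hence there are rational points $p,q$ in the open cube such that $\chi(t)=f(p+t(q-p))$ satisfies
$$\chi(0)-2\chi(1/2)+\chi(1)\ne0.$$
The function $\chi$ has finitely many affine pieces, some of which may be single points. Let $K$ be a common denominator of their coefficients.

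For even $M$, write $\chi_j=\chi(j/M)$. Some second difference
$$D=\chi_{j-1}-2\chi_j+\chi_{j+1}$$
is nonzero, since otherwise $\chi$ would be affine on a grid containing $0$, $1/2$ and $1$. Then $|D|\ge1/(KM)$. Moreover, $j/M$ is within $1/M$ of an endpoint of a piece. These endpoints are fixed algebraic numbers, so a suitable $j$ can be found in time polynomial in $\log M$.

Let the input signals $\pm\delta$ represent bits $b,b'\in\{0,1\}$. One layer of adders produces affine functions of $b+b'$, $b$ and $b'$, each with slope $2a\delta$. The segment from $p$ to $q$ has positive distance from the boundary of the cube. So for a sufficiently large even $M=\Theta(1/\delta)$, the maps (1) let the next layer compute $\chi_{j-1+b+b'}$, $\chi_{j-1+b}$ and $\chi_{j-1+b'}$.

Up to an additive constant, two further layers of adders compute a fixed positive multiple of
$$\chi_{j-1+b+b'}-\chi_{j-1+b}-\chi_{j-1+b'}=bb'D-\chi_{j-1}.$$
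This is a $\delta$-switch with gap $\Omega(\delta)$, and Lemma 9(b) applies.

In the remaining cases no band is mixed. Say that $h$ *jumps* if there are a rational $x$, a real $\tau\in(0,1)$ and an $\varepsilon>0$ such that every neighborhood of $\tau$ contains rationals $y,y'$ with $|h(x,y)-h(x,y')|\ge\varepsilon$.

**Case 3: no band is mixed, and $h$ jumps.**

We first find a rational $x$ such that $h(x,\cdot)$ is constant on an open interval but not on $(0,1)$. Since no band is mixed and $h$ is symmetric, there is an open box $I\times I'$ on which $h$ does not depend on $y$. If no such $x$ existed, then $h(x,\cdot)$ would be constant for every rational $x\in I$. By symmetry, all these constants would equal one number $c$. For every rational $x$, the function $h(x,\cdot)$ would then equal $c$ on $I$, and hence everywhere. This contradicts the choice of $h$.

Let $\chi=h(x,\cdot)$ be the function just found, and let $(\tau_1,\tau_2)$ be a maximal open interval on which it is constant. One endpoint lies in $(0,1)$; after a reflection, assume that $\tau_2$ does. There are rationals $y\ge\tau_2$, arbitrarily close to $\tau_2$, at which $\chi$ differs from its value on the interval.

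Fix a rational $\delta>0$ with $4\delta\le\min(\varepsilon,1)$. We build a switch from three gates.

1. By Lemma 10, a fixed compact subset of $(0,1)^2$ contains arbitrarily small odd rectangles. Map the four input pairs to the corners of one that is small enough for (1), and apply $h$. After replacing the output by its complement if necessary, one output $v_0$ is strictly larger than the other three.

2. Choose a small rational $\lambda>0$. Then choose $y$ as above so close to $\tau_2$ that the admissible map $v\mapsto y+\lambda(v-v_0)$ sends the other three outputs into $(\tau_1,\tau_2)$. Apply $\chi$. Now one value occurs three times and another occurs once.

3. Map these two values to rationals $y,y'$ that witness the jump, taken close enough together for (1). Apply the corresponding restriction of $h$.

The resulting gap is at least $\varepsilon\ge4\delta$, and Lemma 9(a) applies.

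**Case 4: no band is mixed, and $h$ does not jump.**

For every rational $x$, the function $h(x,\cdot)$ now extends continuously to $(0,1)$. We show that $h$ is locally a maximum or a minimum.

Suppose that every band had a constant function. Then $h(x,\cdot)$ would be constant for all but finitely many rational $x$, and symmetry and continuity would make $h$ constant. So some band has a nonconstant function. By symmetry, there is a band whose function is a nonconstant $u(x)$. Let $I$ be the base of its strip.

Not every band over $I$ has function $u$. Otherwise $h(x,y)=u(x)$ for all rational $x\in I$ and all $y$, and symmetry would make $u$ constant. Hence a band with function $u$ is adjacent, along a graph $y=\xi(x)$, to a band with a different function $w$.

For rational $x$, the two functions have the same limit on this graph. If $w$ did not depend on $y$, it would equal $u$. So $w=w(y)$ is nonconstant, and $w(\xi(x))=u(x)$.

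Choose a rational $x_0\in I$ such that $u'(x_0)\ne0$ and $w'(y_0)\ne0$, where $y_0=\xi(x_0)$. Only finitely many $x_0$ are excluded, and $y_0$ is algebraic. In a small box around $(x_0,y_0)$, both $u$ and $w$ are strictly monotone, and the two sides of the graph are $\{u>w\}$ and $\{u<w\}$. Thus $h$ equals $\max(u,w)$ throughout the box, or $\min(u,w)$ throughout the box. Reflecting the inputs and the output as needed, assume that
$$h(x,y)=\max\big(u(x),w(y)\big)$$
there, with $u$ and $w$ increasing. Put $z_0=u(x_0)$, and fix a rational $\rho>0$ below the distance from the box to the boundary of the square.

For small $\delta$, compute a rational $y_1$ with $O(\log(1/\delta))$ bits that is within $\delta^2$ of $y_0$. The first gate evaluates $h$ on
$$\{x_0,x_0+\rho\delta\}\times\{y_1,y_1+\rho\delta\}.$$
At $(x_0,y_1)$ its value is $z_0+O(\delta^2)$. At the other three corners its value lies between $z_0+2c\delta$ and $z_0+O(\delta)$, for a fixed rational $c>0$. The second gate computes
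$$v\mapsto h\big(x_0+\rho(z_0+c\delta-v),\ y_1\big).$$

For the three larger inputs, the first argument is at most $x_0-\rho c\delta$, so the output is exactly $w(y_1)=z_0+O(\delta^2)$. For the remaining input, the first argument is at least $x_0+\rho c\delta/2$, so the output is $z_0+\Omega(\delta)$. This is a $\delta$-switch with gap $\Omega(\delta)$, and Lemma 9(b) applies. □

Theorems 6 and 7 together give:

**Corollary 11.** *Let $\mathcal C$ be a finite set of tame functions, and let Assumption 5 hold if they are all affine or all parity functions. In those two cases $\mathrm{INF}(\mathcal C)$ is in CH. In every other case it is PSPACE-hard.*

For example, $\mathsf{mean}+\varepsilon\cdot\mathsf{variance}$ is hard for every rational $\varepsilon\in(0,1]$. Noisy exclusive-or, $\frac12\big(1-\prod_i(1-2q_i)\big)$, is hard as well. Yet on Boolean arguments it agrees with the parity of the number of arguments that are at least $1/2$, and that function is covered by Theorem 6. The mean and this parity function are hard together, although each alone gives a problem in CH.

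In these examples the lower bound is tight. By (C2), each function can be evaluated in constant depth on unreduced fractions, and it multiplies the length of its longest argument by at most a polynomial in $m$. All values therefore have $2^{\mathrm{poly}(n)}$ bits. Evaluating the parse tree node by node takes polynomial counting depth, so inference is PSPACE-complete.

## 5. A nonlinear function with shallow inference

The proof of Theorem 7 uses one source of nonlinearity at arbitrarily small scales. We now construct a function whose nonlinearity stays away from every number that a short formula can produce.

**Theorem 12.** *There is a convex, continuously differentiable, non-affine function $\varphi:[0,1]\to[0,1]$, mapping rationals to rationals, such that $\mathrm{INF}(\{\varphi\circ\mathsf{mean}\})$ has counting depth $O(\log n)$ with polynomial advice.*

This function is neither affine nor a parity function. So Theorem 7 does not extend to all convex $C^1$ combination functions, unless all of PSPACE has logarithmic counting depth with polynomial advice. We do not claim that $\varphi$ is computable in polynomial time.

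**Proof.** *The function.* Given a sequence $a_1,a_2,\dots\in\{1,3\}$ and independent uniform signs $s_i$, put
$$\Theta_j=\tfrac12+\sum_{i\le j}s_ia_i10^{-i},\qquad\Theta=\lim_j\Theta_j,$$
$$\varphi(x)=\tfrac12\,\mathbb E\max(x-\Theta,0).$$
Define $\varphi_j$ in the same way from $\Theta_j$. Call the $2^j$ values of $\Theta_j$ the *centers* of level $j$. They are at least $2\cdot10^{-j}$ apart, and $|\Theta-\Theta_j|\le10^{-j}/3$.

An interval of length $10^{-j}$ therefore contains $\Theta$ with probability at most $2^{-j}$. Since $\varphi'(x)=\frac12\mathbb P(\Theta<x)$, we obtain
$$0\le\varphi'\le\tfrac12,\qquad|\varphi'(x)-\varphi'(y)|\le|x-y|^{0.3}.\tag{2}$$
The function $\varphi$ is convex, and it is not affine because $\varphi'(0)=0$ and $\varphi'(1)=1/2$. The function $\varphi_j$ and its left derivative approximate $\varphi$ and $\varphi'$ within $2^{-j}$. By (C2), they can be computed in constant depth from $a_1,\dots,a_j$.

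Let $Z_j$ be the set of points within $10^{-j}/2$ of a center of level $j$. Then $Z_{j+1}\subseteq Z_j$, and two further properties hold.

- If $x\notin Z_j$, then $\varphi$ and $\varphi_j$ are the same affine function at all points within distance less than $10^{-j}/6$ of $x$. Indeed, given $\Theta_j$, the variable $\Theta$ lies on one side of that neighborhood and has mean $\Theta_j$.
- Given $a_1,\dots,a_j$, the two choices of $a_{j+1}$ give disjoint sets $Z_{j+1}$.

*Choosing the sequence.* Choose the $a_i$ independently and uniformly. All inputs of length $n$ together have at most $2^{p(n)}$ sites, for some polynomial $p$. Put $t=p(n)+n+1$. The *argument* of a site is the mean of its multiset. Its *level* is the nesting level of its expression, with innermost expressions at level 1.

Provisionally evaluate every site of level $d$ using $\varphi_{dt}$. Its argument then depends only on $a_1,\dots,a_{(d-1)t}$. By the second property, that argument lies in $Z_{dt}$ with probability at most $2^{-t}$. A union bound over all sites and all $n\ge1$ gives total probability at most $1/2$.

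Fix a sequence for which none of these events occurs. By the first property and induction on $d$, the provisional values are the true values. Thus, with $J=nt$, every argument arising from an input of length $n$ lies outside $Z_J$. Every rational in $[0,1]$ is an argument for some input, so $\varphi$ maps rationals to rationals.

*The algorithm.* It suffices to approximate all arguments within $\varepsilon_*=10^{-J}/7$. The tangent to $\varphi_J$ at such an approximation agrees with $\varphi$ at the true argument, so Lemma 4 then computes all values exactly. Below, we round numbers and approximate $\varphi$ and $\varphi'$ to accuracy $\varepsilon_*^2$. This needs only polynomially many $a_i$, which form the advice.

First, assign the value 0 to every site. In each round, recompute every site from the previous values of the sites directly below it, keeping all values in $[0,1]$. A convex combination at most adds the errors of its children, and by (2) the function $\varphi\circ\mathsf{mean}$ halves the largest error. After $i$ rounds, an expression containing $s$ combination expressions, itself included, has error $O\big(s(2^{-i}+\varepsilon_*^2)\big)$. Hence $O(\log n)$ rounds, each of constant depth, give all arguments within $\max\big(\varepsilon_*,(5n)^{-10}\big)$.

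Next, suppose that all arguments are known within $\varepsilon$, where $\varepsilon_*\le\varepsilon\le(5n)^{-10}$. At every site, replace $\varphi$ by its approximate tangent at the known argument. By (2), this affine function differs from $\varphi$ at the true argument by at most $\eta=2\varepsilon^{1.3}$. Evaluate the modified formulas using Lemma 4.

To bound the new error, consider a convex combination whose children have errors $e_1,e_2,e_3$ and true values in $[0,1]$. Its error $e$ satisfies
$$1+e\le(1+e_1)(1+e_2)(1+e_3).$$
At a combination expression, $1+e\le(1+\eta)(1+e')$, where $e'$ is the largest error among its arguments. By induction, every error is at most $(1+\eta)^n-1\le2n\eta$. After rounding, all arguments are known within
$$5n\,\varepsilon^{1.3}\le\varepsilon^{1.2}.$$
So $O(\log J)=O(\log n)$ further rounds, each of constant depth, reach accuracy $\varepsilon_*$. □

## 6. Conclusion

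We have shown that the PSPACE lower bound for nested maximization holds for every tame combination function other than the affine functions and the parity functions. With polynomial-time parameters, both exceptions stay in the counting hierarchy, so neither is PSPACE-hard unless $\mathsf{CH}=\mathsf{PSPACE}$. For tame functions, this supplies a criterion of the kind that Mauá and Cozman asked for. The example in Section 5 indicates that convexity and differentiability cannot replace tameness.

Our lower bounds concern exact comparison with a threshold. In the smooth case the probability may be doubly exponentially close to that threshold, so they say nothing about approximation. We also leave open whether a polynomial-time computable function can behave like the one in Theorem 12.
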